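# One Neuron Suffices: Optimal Encoding of Dynamic Stimuli by Poisson Spike Trains

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a static stimulus, a population of Poisson neurons is far more accurate than one neuron with the same total firing rate, because each spike carries the identity of the cell that fired it. We show that at high firing rates this advantage disappears when the stimulus moves. We consider Gaussian stimuli of Matérn type, of any order $P$ and dimension, decoded by the optimal Bayesian filter. If the stimulus is differentiable, every population can be replaced by a single neuron with a fixed tuning function, at asymptotically no cost in peak rate, filtering error or prediction error. For the Ornstein–Uhlenbeck process, one neuron is optimal up to a constant factor. In all cases the least mean squared error for a total peak rate $\Phi$ is of order $\Phi^{-(2P-1)}$, whatever the number of neurons. Encoders with memory or feedback cannot improve this order. Decoders that count spikes in a window, and populations of bell-shaped tuning functions, miss it by a power of $\Phi$.

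## 1. Introduction

Sensory information is distributed over many neurons, and a theory of optimal coding should say what is gained by distributing it. For a static scalar stimulus the answer is well understood. One Poisson neuron that fires $n$ spikes cannot give a squared error of order below $1/n$. A population does much better, and with tuning on several scales its error can fall exponentially with its size [1, 2, 3].

Susemihl, Meir and Opper [4] argued that codes should instead be judged by how well a Bayesian filter tracks a changing stimulus. They asked which encoder minimizes the filtering error. Building on [5, 6, 7], they studied dense populations of Gaussian tuning functions, for which the filter is explicit, and optimized the tuning width. Later work treated heterogeneous populations through approximate filters [8]. For general tuning functions the filter is infinite-dimensional, and its error has no known closed form.

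Here we optimize over all tuning functions and all population sizes, for the stimuli considered in [4]. Our main result is that **for differentiable stimuli, a single neuron is asymptotically as good as any population, including the leading constant of the error**. The rate of this neuron is a fixed function of the present stimulus. It has no clock, memory or feedback.

The reason is a separation of scales. At firing rate $\Lambda$, a differentiable stimulus travels a distance of order $\Lambda^{-1}$ between spikes, but it can be located to within about $\Lambda^{-(P-1/2)}$. Cut the stimulus space into stripes of intermediate width, and let the neuron imitate a randomly chosen member of the population on each stripe. The stimulus crosses many stripes between spikes, so the spikes look like those of the whole population. The decoder knows which stripe the stimulus is in, so it can recover the identity of each spike.

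The Ornstein–Uhlenbeck (OU) process has no such separation of scales. There a different construction shows that one neuron is optimal up to a constant factor.

### 1.1. Structure of the Paper

Section 2 states the model and the two theorems. It then constructs single-neuron codes for the OU process and for smooth processes, and treats prediction. Section 3 determines the optimal error, shows that spike timing and many-peaked tuning are necessary, and compares the results with earlier work. Section 4 discusses their scope. Standard estimates are collected in the appendices.

## 2. Reconstructing Dynamic Stimuli from a Single Spike Train

The stimulus $x(t)\in\mathbb R^d$ has independent coordinates $x_1,\dots,x_d$ and is the stationary solution of

$$\Big(\frac{d}{dt}+\gamma\Big)^P x(t)=\eta\,\frac{dW(t)}{dt},\qquad \gamma,\eta>0. \tag{1}$$

The state $X=(x,x',\dots,x^{(P-1)})$ is Markov. We put $H=P-\frac12$. We write $|\cdot|$ for the maximum norm, $\|\cdot\|$ for the Euclidean norm and $\mathrm{TV}$ for total variation distance. Positive constants $c,C$ depend only on $P,d,\gamma,\eta$ and may change from line to line.

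A *population* is a finite or countable family $\boldsymbol\lambda=(\lambda_m)$ of Borel tuning functions $\mathbb R^d\to[0,\infty)$. Given the stimulus, the neurons fire as independent Poisson processes with rates $\lambda_m(x(t))$. Let $\mathcal N$ be the record of spike times and neuron identities on $(-\infty,0]$, and let $\mu=\mathbb E[X(0)\mid\mathcal N]$. For a linear readout $LX=\sum_k L_kx^{(k)}$, the equilibrium minimal mean squared error (MMSE) is

$$\mathcal E_L(\boldsymbol\lambda)=\mathbb E\|L(X(0)-\mu)\|^2 .$$

We drop the subscript when $LX=x$. The *mean rate* and *peak budget* are

$$\lambda=\sum_m\mathbb E\,\lambda_m(x(0)),\qquad \Phi=\sum_m\phi_m,\qquad \phi_m=\sup\lambda_m .$$

A finite number $\Lambda\le\Phi$ is a *rate scale* of the population if there are Borel functions $\bar\lambda_m$ with

$$\lambda_m(x)\le\bar\lambda_m(x_1),\qquad \sum_m\bar\lambda_m\le\Lambda .$$

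If $\Phi<\infty$, then $\Lambda=\Phi$ is a rate scale. If $d=1$, so is $\sup_x\sum_m\lambda_m(x)$ when it is finite. The latter choice covers the infinite dense Gaussian codes of [4], for which $\Lambda\le C\lambda$.

**Theorem 1.** *Let $P\ge2$. There are $a>0$ and $\Lambda_0$, depending only on $P,d,\gamma,\eta$, with the following property. For every population with a rate scale $\Lambda\ge\Lambda_0$ and every $L$, there is a single tuning function $f$ such that*

$$\sup f\le(1+C\Lambda^{-a})\Phi,\qquad \mathbb Ef(x(0))\le\lambda+C\Lambda^{1-a},\qquad \mathcal E_L(f)\le(1+C\Lambda^{-a})\,\mathcal E_L(\boldsymbol\lambda).$$

Let $\mathcal E^*_N(\Phi)$ be the infimum of $\mathcal E$ over populations of at most $N$ neurons with peak budget at most $\Phi$.

**Theorem 2.** *For all $P\ge1$, $1\le N\le\infty$ and $\Phi\ge1$,*

$$c\,\Phi^{-(2P-1)}\le\mathcal E_N^*(\Phi)\le C\,\Phi^{-(2P-1)}. \tag{2}$$

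*For $P\ge2$, moreover,*

$$1\le\frac{\mathcal E^*_1(\Phi)}{\mathcal E^*_\infty(\Phi)}\le1+C\Phi^{-a/2}. \tag{3}$$

The Bayesian filter is at least as good as any decoder, randomized or not. We can therefore prove upper bounds by constructing decoders. We use three elementary facts, proved in Appendix A.

**(G1)** The process $s^{-H}x(st)$ solves (1) with $s\gamma$ in place of $\gamma$. For $s\le1$, the transition law $Q_s(\xi)$ of $X$ over time $s$ is Gaussian, with covariance between $c$ and $C$ times $\mathrm{diag}(s^{2(H-k)}I_d)_{k<P}$. Also

$$\mathrm{TV}(Q_s(\xi),Q_s(\xi'))\le C\sum_{k<P}s^{k-H}|\xi_k-\xi'_k| .$$

**(G2)** Fix an interval of length $s\le1$ and $y\ge1$. Except with probability $Ce^{-cy^2}$, on this interval $|X|\le y$ and $x^{(P-1)}$ oscillates by at most $y\sqrt s$. The Taylor polynomial $q$ of degree $P-1$ at an endpoint then satisfies $|x^{(k)}-q^{(k)}|\le ys^{H-k}$ there, for $k<P$.

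**(G3)** Suppose a polynomial $q$ of degree less than $P$ is bounded by $b$ at $P$ points that are pairwise at least $u$ apart. Then $|q^{(k)}(t)|\le Cb\,\ell^{P-1-k}u^{1-P}$ whenever $t$ is within $\ell$ of all these points.

The lower bound in (2) holds for all *causal encoders*. By this we mean that the stimulus and spikes up to any time are jointly independent of the later increments of $W$. Memory, feedback and non-Poisson firing are allowed.

**Lemma 1.** *Suppose a causal encoder fires on average at most $\lambda s$ spikes in each interval of length $s$, where $\lambda\ge1$. Then every estimator of $LX(0)$ has mean squared error at least $c\sum_k\|L_k\|^2\lambda^{-2(H-k)}$.*

*Proof.* It suffices to treat one row of $L$. Let $s=1/(2\lambda)$, and let $\zeta$ be the value the estimator would take if $(-s,0]$ contained no spike. The estimator equals $\zeta$ with probability at least $1/2$.

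Given the past at time $-s$, the number $\zeta$ is fixed and $LX(0)$ is Gaussian. By (G1) its variance is $\sigma^2\ge c\sum_k\|L_k\|^2s^{2(H-k)}$. Thus $|LX(0)-\zeta|\le\sigma/4$ with probability at most $1/4$, and the error exceeds $\sigma/4$ with probability at least $1/4$. ∎

The next lemma combines estimates made at different resolutions.

**Lemma 2.** *Let $R_{k+1}\ge2R_k$ for $0\le k<K$. Suppose that estimators $y_k$ satisfy $\mathbb P(|y_k-x(0)|>R_k)\le p_k$ for $k<K$. Then some estimator has mean squared error at most*

$$C\Big(R_0^2+\sum_{k<K}p_kR_{k+1}^2+\mathbb E\big[|x(0)|^2;\,|x(0)|>R_K\big]\Big).$$

*Proof.* Put $z_K=y_K=0$, and let $z_k$ be $y_k$ clipped to the cube of radius $2R_{k+1}$ about $z_{k+1}$. Always $|z_0|\le4R_K$. If $|y_j-x(0)|\le R_j$ for all $j>k$, then $z_j=y_j$ for those $j$, and $|z_0-x(0)|\le5R_{k+1}$. Now split according to the largest $k$ with $|y_k-x(0)|>R_k$. ∎

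### 2.1. Encoding the Ornstein–Uhlenbeck Process

We prove that $\mathcal E_1^*(\Phi)\le C/\Phi$ when $P=1$. We may assume that $\Phi$ is large. Measure time in units of $\Phi^{-1}$ and space in units of $\Phi^{-1/2}$, so that

$$dx=-(\gamma/\Phi)\,x\,dt+\eta\,dW .$$

We need a tuning function $f\le1$ whose MMSE is bounded. We write the digits of each position into the fine structure of $f$ near that position, where the stimulus will read them as it diffuses.

**The tuning function.** Let $n_0$ be a large power of $4$, and let $n_{k+1}=n_k^8$. For $n=n_k$, put $r=n^8$ and $\ell=2n^{12}$. A *slot* is a pair $(v,i)$ with $1\le v\le d$ and $0\le i<\sqrt n$. Number the triples $(v,i,\rho)$, where $\rho\in\mathbb Z_{16}$, by distinct *symbols* $s(v,i,\rho)\in\{1,\dots,n\}$.

Assign the slots cyclically to the intervals $[2rj,2r(j+1))$ of the $x_1$ axis. When $x_1$ lies in an interval with slot $(v,i)$, set

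$$g_k(x)=\pm\,n^{-2}\,s\big(v,\,i,\,\lfloor x_v/(2^i\ell)\rfloor \bmod 16\big),$$

with the plus sign on the left half of the interval and the minus sign on the right half. Then $|g_k|\le1/n_k$, and $g_k$ is constant on the cubes of the lattice $r\mathbb Z^d$. Since $2r$ divides $\ell$, its integral in $x_1$ over each interval vanishes. Define

$$f=\tfrac12+\sum_{k\ge0}g_k\in[\tfrac14,\tfrac34].$$

**One reading.** First replace $x$ by the Brownian motion $\eta W$, started anywhere. Fix $k$ and $n=n_k$. A *reading* waits for time $n^{20}$ and then counts the number $Z$ of spikes during time $u=n^{12}$. It reports the integer nearest to $n^2|Z/u-\frac12|$. Call the reading *good* if the path stays in one cube of side $r$ during the count and the report is the symbol of that cube.

Conditionally on everything before the wait, a reading is good with probability at least $1-C/n$. There are four sources of error.

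- After the wait, the position modulo $2rd\sqrt n\le n^9$ is within $C/n$ of uniform in total variation. So it lies within $n^7$ of a cube boundary with probability at most $C/n$. It moves by more than $n^7$ during the count with probability at most $C/n^2$.
- The Poisson fluctuation of $Z/u$ has variance at most $n^{-12}$.
- The terms $g_j$ with $j>k$ contribute at most $2n^{-8}$.
- The sum $G=\sum_{j<k}g_j$ has an antiderivative in $x_1$ bounded by $2n$. Integration by parts gives $|\mathbb E\,G(y+\eta W_t)|\le Cn/\sqrt t$ for every $y$. By the Markov property and $|G|\le1$, the average of $G$ during the count has second moment at most $Cn/\sqrt u=Cn^{-5}$.

By Chebyshev's inequality, the last three contributions total less than $1/(2n^2)$ except with probability $C/n$. This proves the claim. Near-uniformity also shows that a reading is good and falls in any prescribed slot with conditional probability at least $1/(2d\sqrt n)$.

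**One stage.** Make $n^2$ consecutive readings within $[-2n^{22},0]$. By Azuma's inequality and the Gaussian tail bound, the following hold except with probability $Ce^{-cn}$:

- fewer than $n^{3/2}/(64d)$ readings are bad;
- each slot has at least $n^{3/2}/(4d)$ good readings;
- $|x(t)-x(0)|\le\ell$ throughout the window.

Call this event the success of stage $k$. On it, every slot has a symbol reported at least $n^{3/2}/(64d)$ times, and every symbol reported that often comes from some good reading. So for each $(v,i)$ the decoder learns, modulo $16$, an integer $A$ with

$$|2^i\ell A-x_v(0)|\le2\cdot2^i\ell .$$

An estimate of $x_v(0)$ with error at most $4\cdot2^i\ell$ confines $A$ to an interval of length $12$. It therefore determines $A$, and the error bound is halved. Descending through $i$, a successful stage turns any estimate with error at most $2^{\sqrt n}$ into one with error at most $4n^{12}$.

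**All stages.** Let $K$ be the least integer with $2^{\sqrt{n_{K-1}}}\ge\Phi$. Then $n_{K-1}\le(\log_2\Phi)^{16}$, so stages $0,\dots,K-1$ use windows of polylogarithmic length.

Return to the OU process. Except with probability $Ce^{-c\sqrt\Phi}$, we have $|x|\le\Phi^{3/4}$ on these windows, and then the drift is at most $\gamma\Phi^{-1/4}$. The Girsanov density relative to Brownian motion, stopped on leaving this region, has second moment at most $2$. By Cauchy–Schwarz, stage $k$ fails with probability at most $Ce^{-cn_k}+Ce^{-c\sqrt\Phi}$.

Put $R_K=\Phi$ and $R_k=4n_k^{12}$ for $k<K$, so that $2R_k\le R_{k+1}\le2^{\sqrt{n_k}}$. Starting from $y_K=0$, let stage $k$ produce $y_k$ from $y_{k+1}$. Lemma 2 bounds the error by

$$C+C\sum_k e^{-cn_k}4^{\sqrt{n_k}}+o(1)\le C .$$

In the original units this is $C/\Phi$. ∎

### 2.2. Encoding Smooth Processes

We prove Theorem 1. Measure time in units of $\Lambda^{-1}$ and space in units of $\Lambda^{-H}$, and keep the same symbols for the rescaled rates and readout. Then $\sum_m\bar\lambda_m\le1\le\Phi$, and each coordinate of $x^{(k)}(t)$ has standard deviation of order $\Lambda^{H-k}$. Fact (G1) and the oscillation and Taylor bounds of (G2) now hold for $s\le\Lambda$. Lemma 1 becomes

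$$\mathcal E_L(\boldsymbol\lambda)\ge c\|L\|^2. \tag{4}$$

Let $D=2\lceil\Lambda^a\rceil$ and define, in this order,

$$\begin{gathered}
b=D^{7P},\qquad r=D^{14P},\qquad \vartheta=\frac1{Dr^2},\qquad u=\vartheta^3,\qquad h=u^P,\qquad M=\frac{4r}h,\\
\nu=\frac1{DM^d},\qquad T=\frac D{(\nu u)^P},\qquad w=\frac{Tr}\vartheta,\qquad \Delta=(Dw)^2 .
\end{gathered}$$

Here $r$ will be the accuracy of a preliminary estimate, $T$ the duration of the imitation, $w$ the stripe width and $\vartheta$ the tolerance in total variation. Each parameter is a constant times a fixed power of $D$. We can therefore fix $a>0$ so small that, for large $\Lambda$,

$$\Delta^{2P+1}\le\Lambda^{1/4}. \tag{5}$$

A probability is *negligible* if it is $O(\Lambda^{-k})$ for every $k$, uniformly over populations. A path is *regular* if, for all $s,t\in[-\Lambda,0]$ and $k<P$,

$$|x^{(P-1)}(t)-x^{(P-1)}(s)|\le D\max(1,|t-s|)^{1/2},\qquad |x^{(k)}(t)|\le D\Lambda^{H-k}.$$

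By (G2), applied to intervals with integer endpoints, irregular paths have negligible probability.

**The tuning function.** First add to the population $M^d$ *vernier* neurons, indexed by $i\in\mathbb Z_M^d$:

$$\lambda_i(x)=\nu\,\mathbf 1\{\lfloor x/h\rfloor\equiv i \bmod M\}.$$

Their total rate is the constant $\nu$. They will occasionally reveal the state very precisely.

Stripe $j$ is the set $\{jw\le x_1<(j+1)w\}$. Give the stripes independent random labels. Stripe $j$ receives the label *pilot* with probability $1/D$, each vernier label $i$ with probability $\pi_{ji}=\nu$, and each original label $m$ with probability

$$\pi_{jm}=\Big(1-\frac3D\Big)\frac{\phi_m}\Phi+\frac1{Dw}\int_{jw}^{(j+1)w}\bar\lambda_m(y)\,dy .$$

The first term is zero if $\Phi=\infty$. These probabilities sum to at most $1$, and with the remaining probability the stripe is silent. Independently, let $g$ take independent uniform values $\pm1$ on the cubes of $b\mathbb Z^d$. On stripe $j$ put

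$$f=\begin{cases}\lambda_\alpha/\pi_{j\alpha}&\text{if its label is an original or vernier neuron }\alpha,\\ (1+g)/2&\text{if it is a pilot stripe},\\ 0&\text{if it is silent.}\end{cases}$$

Always $\sup f\le\Phi/(1-3/D)$. Moreover $f(x)\le\bar f(x_1)$ for a function $\bar f$ that depends only on the labels, equals $1$ on pilot stripes, and satisfies

$$\int_{jw}^{(j+1)w}\bar f(y)\,dy\le Dw\quad\text{for every }j. \tag{6}$$

At each point the average of $f$ over the labels is at most $2$, even if the pilot rate is replaced by $1$.

The decoder knows the labels and $g$. Until the last step, probabilities include their randomness.

**Locating the stimulus.** A *window* is an interval $I=[t_0,t_0+D^7]\subset[-\Lambda,0]$. It is *fast* if $|x_1'|\ge w$ throughout.

**Lemma 3.** *From $g$ and the spike times in $I$ one can compute a polynomial $\hat q$ with the following property. For each regular path for which $I$ is fast, except with uniformly negligible probability,*

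$$|\hat q^{(k)}(t)-x^{(k)}(t)|\le Cb\,\ell^{P-1}+D\ell^H \tag{7}$$

*for all $k<P$, $\ell\ge D^7$ and $t\in[-\Lambda,0]$ with $|t-t_0|\le\ell$.*

*Proof.* Let $\mathcal Q$ consist of the $\mathbb R^d$-valued polynomials $q$ of degree less than $P$ in $(t-t_0)/D^7$, with integer coefficients bounded by $\Lambda^P$ and with $|q_1'|\ge w/2$ on $I$. Its size is polynomial in $\Lambda$. Let $\hat q\in\mathcal Q$ maximize the score

$$S(q)=\sum_{\text{spikes }t\in I}g(q(t)).$$

Fix the path. Generate the pilot spikes from *candidates*, which occur at rate $1$ while $x$ is in a pilot stripe and are kept when $g(x(t))=1$. Call the candidates and the non-pilot spikes *points*. The points are independent of $g$.

Two counting bounds hold except with negligible probability.

First, each of the $D^7$ unit subintervals of $I$ has at most $D^2$ points. Given the labels, the number in one subinterval is Poisson with mean $\sum_jZ_j$, where $Z_j$ is the contribution of stripe $j$. The $Z_j$ are independent, their expectations total at most $2$, and they lie in $[0,D]$ by (6) and $|x_1'|\ge w$. Hence $\mathbb E\exp(\sum_jZ_j/D)\le e$. The Poisson mean therefore exceeds $D^2/2$ with probability at most $e^{1-D/2}$, and the Poisson tail bound gives the claim.

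Second, there are at least $D^6/4$ candidates. Indeed, the time spent in pilot stripes is a sum of independent terms in $[0,1]$ with total mean $D^6$, so the Chernoff bounds apply.

Condition on labels and points satisfying both bounds. Let $A(q)$ count the candidates $t$ at which $q(t)$ and $x(t)$ lie in the same cube of side $b$. Averaging over $g$ gives $\mathbb ES(q)=A(q)/2$.

Each of $x$ and $q$ visits a given cube only within a time interval of length at most $2b/w\le1$, which contains at most $2D^2$ points. Changing $g$ on a cube $z$ thus changes $S(q)$ by at most $c_z$, where $c_z\le8D^2$ and $\sum_zc_z\le4D^9$. So $\sum_z c_z^2\le32D^{11}$. McDiarmid's inequality and a union bound give, except with negligible probability,

$$|S(q)-A(q)/2|\le2^{-d}D^6/32\quad\text{for all }q\in\mathcal Q. \tag{8}$$

Round the coefficients of the Taylor polynomial of $x$ at $t_0$. By regularity the result is within $P+D^{1+7H}\le b/8$ of $x$ on $I$, and its derivative is within $w/2$ of $x'$. Its $2^d$ translates by $\{\pm b/4\}^d$ belong to $\mathcal Q$. At every time one of them lies in the same cube as $x(t)$: in each coordinate, shift towards the farther face. So one translate has $A\ge2^{-d}D^6/4$, and (8) gives

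$$A(\hat q)\ge2^{-d}D^6/8 .$$

The candidates counted by $A(\hat q)$ occupy at least $2P$ unit subintervals. We can thus choose $P$ of them pairwise at least $1$ apart. At these times $\hat q$ is within $2b$ of the Taylor polynomial. Now (G3) and regularity give (7). ∎

We derive two estimates from this lemma. One is accurate with high probability. The other is cruder but almost never fails.

*The fine estimate.* Let $\mathcal F$ be the event that $|x_1'|\ge\Lambda^{1/4}$ on $[-T,0]$. On a regular path, $x_1'$ varies there by at most $DT\max(1,\Lambda^{H-2})$. The standard deviation of $x_1'(0)$ is of order $\Lambda^{H-1}\ge\Lambda^{1/2}$. By (5), $\mathbb P(\mathcal F^c)\le C\Lambda^{-1/4}$.

Tile $[-T,0]$ by windows, all of which are fast on $\mathcal F$, and use (7) with $\ell=D^7$. This gives an estimate $\tilde X(t)$ with

$$\mathbb P\Big(\sup_{[-T,0]}|\tilde X-X|>r\Big)\le C\Lambda^{-1/4}. \tag{9}$$

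*The robust estimate.* Let $J=4\lceil(4P+2)/a\rceil$. At each time $s_j=-j\Delta$, $1\le j\le J$, start a group of $4P$ windows separated by unit gaps. Call the group *good* if $|x_1^{(P-1)}(s_j)|>P!\,w$.

On a regular path, at most $P-2$ windows of a good group fail to be fast. Otherwise $|x_1'|<w$ at $P-1$ times pairwise at least $1$ apart. The mean value theorem for divided differences then gives a time within the span of the group at which $|x_1^{(P-1)}|\le(P-1)!\,w$. By regularity $x_1^{(P-1)}$ varies by at most $w$ over this span, so the group is not good.

By (G1), given the past at time $s_j-\Delta$, group $j$ is bad with probability at most $Cw/\sqrt\Delta=C/D$. So the probability that at least $J/4$ groups are bad is at most $2^J(C/D)^{J/4}\le C\Lambda^{-4P-2}$. On regular paths outside this event, more than half of the $4PJ$ windows are fast.

Let $X^\circ$ be the coordinatewise median of the vectors $(\hat q^{(k)}(0))_{k<P}$ from these windows, clipped to the cube of radius $\Lambda^P$ about the origin. By (7) with $\ell=J\Delta$, for a suitable $r^\circ=C\Delta^P$,

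$$\mathbb P(|X^\circ-X(0)|>r^\circ)\le C\Lambda^{-4P-2}. \tag{10}$$

**Recovering the population.** Let $Y$ be the non-pilot spikes in $[-T,0]$, each marked with the label of its stripe.

The expected number of spikes fired in $[-T,0]$ while $x_1$ is within $r$ of a stripe boundary is at most $CTr/w=C\vartheta$. Suppose there is no such spike and $\tilde X$ has error at most $r$. Then the decoder identifies the stripe of every spike. Since $Mh=4r$, it also recovers the full value of $\lfloor x(t)/h\rfloor$ at each vernier spike. By (5) and (9), it obtains $Y$ and these values correctly with probability at least $1-C\vartheta$.

Let $Y^*$ be the spikes that the original and vernier neurons themselves would fire in $[-T,0]$.

**Lemma 4.** *The laws of $(x,Y)$ and $(x,Y^*)$, where $x$ denotes the whole path, are within $C\vartheta$ in total variation.*

*Proof.* Fix a path in $\mathcal F$. Within $[-T,0]$ it visits stripe $j$ during a single interval $I_j$. For both processes the restrictions to different $I_j$ are independent. On $I_j$ both have mean measure $\lambda_\alpha(x(t))\,dt$ for the mark $\alpha$; if $\pi_{j\alpha}=0$, this measure vanishes.

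Write $e_{j\alpha}$ for its mass and $e_j=\sum_\alpha e_{j\alpha}$. By (6),

$$e_{j\alpha}\le\beta\pi_{j\alpha},\qquad\text{where }\beta=Dw\Lambda^{-1/4}.$$

Let $n$ be the number of spikes in $I_j$. Then $\mathbb E\,n(n-1)$ equals $\sum_\alpha e_{j\alpha}^2/\pi_{j\alpha}$ for $Y$ and $e_j^2$ for $Y^*$. Both are at most $\beta e_j$.

For any point process, the part of its law carried by one-point configurations differs from its mean measure by a measure of mass $\mathbb E[n;n\ge2]\le\mathbb E\,n(n-1)$. The same quantity bounds $\mathbb P(n\ge2)$. The two laws on $I_j$ are therefore within $C\beta e_j$.

Since $\sum_je_j\le2T$, the total distance is at most $C\beta T\le C\vartheta$, by (5). Finally, $\mathbb P(\mathcal F^c)\le C\vartheta$. ∎

**Restarting the filter.** The population's filter $\mu=\mu(\mathcal N)$ uses the infinite past, and for arbitrary tuning functions we have no bound on how fast it forgets. The vernier lets us replace the remote past by a simulated one.

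**Lemma 5.** *From $Y^*$, the values of $\lfloor x(t)/h\rfloor$ at its vernier spikes, and independent randomness, one can construct $\mu'$ such that the laws of $(\mu',X(0))$ and $(\mu,X(0))$ are within $C\vartheta$.*

*Proof.* The vernier spike times form a Poisson process of rate $\nu$, independent of $(x,\mathcal N)$. The interval $[-T,-1]$ contains at least $T$ disjoint blocks of length $2Pu$. Call a block *lucky* if each of $P$ alternate subintervals of length $u$ contains a vernier spike. This has probability at least $(\nu u/2)^P$, so a lucky block exists except with probability $e^{-D/2^P}$.

Condition on the vernier times. Let $\sigma$ be the end of the first lucky block, and let $V$ be the values of $\lfloor x/h\rfloor$ at one vernier spike in each of its $P$ subintervals. Since $h\le u^H$, interpolation with (G2) and (G3) gives a function of $V$ that estimates $x^{(k)}(\sigma)$ with mean absolute error at most $Cu^{H-k}$.

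Draw $(\xi,\mathcal N'_{\le\sigma})$ afresh from the conditional law of $(X(\sigma),\mathcal N_{\le\sigma})$ given $V$. Both $\xi$ and $X(\sigma)$ are close to the interpolation estimate, so $\mathbb E|\xi_k-x^{(k)}(\sigma)|\le Cu^{H-k}$. By (G1),

$$\mathbb E\,\mathrm{TV}\big(Q_\vartheta(\xi),Q_\vartheta(X(\sigma))\big)\le C(u/\vartheta)^{1/2}=C\vartheta. \tag{11}$$

Form a record $\mathcal N'$ from $\mathcal N'_{\le\sigma}$, followed by silence on $(\sigma,\sigma+\vartheta]$, followed by the actual spikes of the original neurons on $(\sigma+\vartheta,0]$.

By the Markov property, these last spikes and $X(0)$ depend on the past only through $X(\sigma+\vartheta)$. Suppose that this state were drawn from $Q_\vartheta(\xi)$. Then $(\mathcal N',X(0))$ would have exactly the law of $(\mathcal N,X(0))$ with the spikes in $(\sigma,\sigma+\vartheta]$ deleted. By (11), this substitution changes the law by at most $C\vartheta$. The deleted interval contains a spike with probability at most $\vartheta$. So $\mu'=\mu(\mathcal N')$ has the required property. ∎

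**The error.** Apply the construction of Lemma 5 to the data decoded from the single neuron, and call the result $\tilde\mu$. The decoding is correct except with probability $C\vartheta$. By Lemmas 4 and 5,

$$\mathrm{TV}\big((\tilde\mu,X(0)),(\mu,X(0))\big)\le C\vartheta. \tag{12}$$

Clip $\tilde X(0)$ to the cube of radius $r^\circ$ about $X^\circ$, and let $B$ be the cube of radius $r$ about the result. The final estimate is the Euclidean projection of $L\tilde\mu$ onto the convex set $LB$. Its norm is at most $C\|L\|\Lambda^P$. There are three cases.

- If neither failure event in (9) and (10) occurs, then $X(0)\in B$. The squared error is at most $\min\{\|L(\tilde\mu-X(0))\|^2,\,C\|L\|^2r^2\}$. By (12), its expectation is at most $\mathcal E_L(\boldsymbol\lambda)+C\|L\|^2r^2\vartheta$.
- The case where only the event in (9) occurs contributes at most $C\|L\|^2\Delta^{2P}\Lambda^{-1/4}$.
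- The event in (10) contributes at most $C\|L\|^2\Lambda^{2P}\Lambda^{-2P-1}$, by Cauchy–Schwarz.

Now $r^2\vartheta=1/D$. By (4) and (5), the mean squared error, averaged over the labels and $g$, is at most $(1+C/D)\,\mathcal E_L(\boldsymbol\lambda)$.

**Fixing the tuning function.** Replace the pilot rate by $1$. This bounds the mean rate of $f$ by a sum of independent contributions from the stripes, with total expectation at most $\lambda+2/D\le2$. By (6), each contribution is at most $CDw\Lambda^{-H}$, so the variance of the sum is at most $CDw\Lambda^{-H}$. By Chebyshev's inequality and (5), the mean rate exceeds $\lambda+3/D$ with probability at most $1/D$.

Hence some realization has mean rate at most $\lambda+3/D$ and decoding error at most $(1-1/D)^{-1}(1+C/D)\,\mathcal E_L(\boldsymbol\lambda)$. Restoring the units proves Theorem 1. ∎

### 2.3. Prediction Error

For a horizon $\delta\ge0$, define $L_\delta$ by $L_\delta X(0)=\mathbb E[x(\delta)\mid X(0)]$. As in [4], the least error in predicting $x(\delta)$ from the spikes up to time $0$ is

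$$\mathcal E_{L_\delta}+\mathbb E\|x(\delta)-L_\delta X(0)\|^2 .$$

The second term does not depend on the encoder. Theorem 1 therefore also holds for the prediction error at any prescribed horizon, with constants independent of that horizon.

## 3. Optimal Codes

We return to the original units and finish the proof of Theorem 2. Lemma 1 gives the lower bound in (2), and Section 2.1 gives the upper bound for $P=1$. Let $P\ge2$. We may assume that $\Phi$ is large.

**A population with error $C\Phi^{-2H}$.** We use nested periodic modules, in the spirit of [2, 9]. Put

$$K=\lfloor\log_4\Phi\rfloor,\qquad T_k=4^k/\Phi,\qquad r_k=2^kT_k^H ,$$

so that $r_{k+1}=4^Pr_k$. Let $M$ be an integer constant, chosen below. For $0\le k<K$, module $k$ has one neuron for each $i\in\mathbb Z_M^d$, with tuning function

$$2^{-k-1}M^{-d}\,\Phi\;\mathbf 1\{\lfloor x/r_k\rfloor\equiv i\bmod M\}.$$

The peak budget is at most $\Phi$.

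Divide $[-T_k,0]$ into $2P$ equal parts. Except with probability $Ce^{-c2^k}$, module $k$ fires in each part and, by (G2), $x$ is within $r_k$ of a polynomial of degree less than $P$ on this interval. Choose one spike in each of $P$ alternate parts. By (G3), interpolating $r_k\lfloor x/r_k\rfloor$ at these times gives a polynomial $q_k$ within $Ar_k$ of $x$ on $[-T_k,0]$, where $A\ge1$ depends only on $P$.

Take $M>2\cdot4^PA+2$. Then the neuron identities, together with a polynomial $q_{k+1}$ of accuracy $Ar_{k+1}$, determine the integers $\lfloor x/r_k\rfloor$ needed for this step. Start from $q_K=0$, which has accuracy $Ar_K\ge c\sqrt\Phi$ except with probability $Ce^{-c\Phi}$. Lemma 2, with $y_k=q_k(0)$ and $R_k=Ar_k$, gives

$$\mathcal E^*_\infty(\Phi)\le Cr_0^2\Big(1+\sum_k16^{Pk}e^{-c2^k}\Big)+Ce^{-c\Phi}\le C\Phi^{-2H}.$$

**One neuron with exactly the same budget.** Take a population with error at most $(1+1/\Phi)\mathcal E_\infty^*(\Phi)$. By adding a neuron of constant rate, make its peak budget equal to $\Phi$. Apply Section 2.2 with $\Lambda=\Phi$.

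We obtain $f\le\Phi/\kappa$, where $\kappa=1-3/D$, and a decoder with error at most $(1+C/D)\mathcal E^*_\infty(\Phi)$. The decoder uses only spikes in $[-1,0]$, and its output is bounded by $C\sqrt\Phi$.

The neuron $f_\kappa(y)=\kappa f(\kappa^Hy)$ has peak rate at most $\Phi$. After multiplying its spike times by $\kappa$, its rate is $f(\tilde x(t))$, where $\tilde x(t)=\kappa^Hx(t/\kappa)$. By (G1), $\tilde x$ solves (1) with $\gamma/\kappa$ in place of $\gamma$.

The drift coefficients and the stationary covariances of the two state processes differ by $O(1/D)$. By Girsanov's theorem, the log-density of the law of $\tilde x$ on $[-1,0]$ relative to that of $x$ is a Gaussian chaos of degree at most two, with $L^2$ norm $O(1/D)$ under the former law. It exceeds $D^{-1/2}$ with probability at most $Ce^{-c\sqrt D}$.

Apply the same decoder to the rescaled spike train and divide its output by $\kappa^H$. This gives

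$$\mathcal E(f_\kappa)\le\kappa^{-2H}e^{1/\sqrt D}(1+C/D)\,\mathcal E_\infty^*(\Phi)+C\Phi e^{-c\sqrt D}.$$

Lemma 1 absorbs the last term. This proves (3), and with it the upper bound in (2) for every $N$. ∎

### 3.1. What an Optimal Code Requires

The first requirement is that the decoder use spike times.

**Proposition 3.** *Let $N<\infty$ neurons have peak budget $\Phi\ge1$, and put $\beta=\min(2H,2)$. For any $T$, every estimator of $x(0)$ based only on their spike counts in $[-T,0]$ has mean squared error at least*

$$c_N\,\Phi^{-\beta N/(\beta d+N)} .$$

*Proof.* Reversing time in the window preserves the law of the stimulus and the conditional law of the counts. The estimator therefore has the same error for $x(0)$ as for $x(-T)$. This error is at least

$$\tfrac14\mathbb E\|x(0)-x(-T)\|^2\ge c\min(T,1)^\beta .$$

Next, Stirling's bound gives

$$\sum_{n\ge0}\ \sup_{0\le y\le\Phi T}\frac{e^{-y}y^n}{n!}\le2+\sqrt{\Phi T}.$$

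Sum over count vectors and use the bounded density of $x(0)$. The probability of an error at most $\varepsilon$ is then at most $C\varepsilon^d(2+\sqrt{\Phi T})^N$. So the mean squared error is also at least $c_N(1+\Phi T)^{-N/d}$. Use the first bound when $T\ge\Phi^{-N/(\beta d+N)}$, and the second otherwise. ∎

The second bound also applies to a static Gaussian stimulus, for which counts are sufficient statistics. One neuron thus needs time at least of order $\Phi^2$ to locate a static scalar stimulus with squared error of order $\Phi^{-3}$. If the stimulus moves, with $P=2$, the last unit of time suffices.

The second requirement is that the tuning functions have many peaks.

**Proposition 4.** *Let $d=1$. Suppose each tuning function has at most $K$ peaks, in the sense that it is monotone on each of $2K$ intervals covering the line. Then, for any number of neurons and peak budget $\Phi\ge1$,*

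$$\mathcal E\ge c\,(K\Phi)^{-2H/(H+1)} .$$

*Proof.* Fix a smooth $\chi$ with values in $[0,1]$ that vanishes on $(-\infty,-1]$ and has $\chi(0)=1$. For $s\le1$ put $\psi(t)=\theta s^H\chi(t/s)$. Then

$$\int_{-s}^0\big[(d/dt+\gamma)^P\psi\big]^2dt\le C\theta^2 .$$

By the Cameron–Martin formula, for a small constant $\theta$ the laws of $x$ and $x+\psi$ on $(-\infty,0]$ are within $1/8$.

The total variations of the tuning functions sum to at most $2K\Phi$. The spike trains driven by $x$ and by $x+\psi$ can thus be coupled so as to differ with probability at most

$$\sum_m\int_{-s}^0\mathbb E\big|\lambda_m(x(t)+\psi(t))-\lambda_m(x(t))\big|\,dt\le CK\Phi s^{H+1}.$$

Choose $s=c(K\Phi)^{-1/(H+1)}$ to make this at most $1/8$.

Suppose an estimator had error below $\theta s^H/2$ with probability at least $3/4$. For the shifted stimulus it would do so with probability at least $5/8$. With positive probability the same output would then lie within less than $\theta s^H/2$ of both $x(0)$ and $x(0)+\theta s^H$, which is impossible. Hence $\mathcal E\ge\theta^2s^{2H}/16$. ∎

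In particular, attaining (2) requires $K\ge c\Phi^H$. For a scalar stimulus the results are as follows.

| Code with peak budget $\Phi$ | OU process | $P=2$ |
|---|---|---|
| One neuron, spike count decoder | $\gtrsim\Phi^{-1/2}$ | $\gtrsim\Phi^{-2/3}$ |
| Any number of unimodal neurons, optimal filter | $\gtrsim\Phi^{-2/3}$ | $\gtrsim\Phi^{-6/5}$ |
| Best single neuron, optimal filter | $\asymp\Phi^{-1}$ | $\asymp\Phi^{-3}$ |
| Best population, optimal filter | $\asymp\Phi^{-1}$ | $\asymp\Phi^{-3}$ |

### 3.2. Comparison with Earlier Work

The stimulus model and the optimization problem come from [4]. That paper and [8] optimize within parametric families of tuning functions. Nested periodic codes [2, 3] and irregular random tuning [10] are known to be powerful for static stimuli, and [9] studies the allocation of grid cells to modules for a moving animal. These codes rely on knowing which neuron fired. We know of no earlier result showing that one fixed tuning function attains the optimal order of the filtering error, or matches arbitrary populations.

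The capacity of a Poisson channel without dark current is linear in its peak rate [11], so dividing a peak budget among neurons does not change the capacity. That fact concerns block codes with long delays, and does not give a statement about instantaneous encoding and decoding. Optimal causal schemes such as [12] use encoders with memory.

The closest precedent for our pilot code is the work of Sahai and Mitter [13], which builds on tree and trellis coding ideas (see also [14]). They stabilize a system over a noisy channel by attaching random labels to quantization cells, with labels that change in time. Our labels are fixed, and the motion of the stimulus supplies the variation.

Lemma 4 is a version of the classical Poisson approximation for sums of sparse point processes [15]. Section 2.1 is related in spirit to distinguishing sceneries along a random walk [16], although here the scenery is designed and the position is unknown.

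The same observation model describes the production of a signalling molecule. With linear responses and an OU input, the optimal squared error falls as the inverse square root of the production rate [17]. Schemes that beat such bounds appear in [18, 19]. Section 2.1 shows that a fixed nonlinear production rate, with optimal decoding of the production times, achieves the inverse first power.

## 4. Discussion

For differentiable stimuli and a large peak budget, the number of neurons has no effect on the least filtering error to leading order. Whatever a population conveys through the identities of its cells, one cell can convey through the times of its spikes. The proof compares the two encoders directly and never solves either filter. This supports the view of [4] that time-window analyses can miss essential features of a code: they predict a gain from population size that is absent in filtering.

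The results are asymptotic. Our constructions need very high rates, finely structured tuning functions, precise spike times and an elaborate decoder, and we do not propose them as models of real cells. They show that, in this model, accuracy at a given large firing budget cannot by itself explain population coding. An explanation must use further constraints, such as a limit on the rate of each cell, the complexity of its tuning or the form of the readout. Propositions 3 and 4 quantify the cost of the last two.

We have not determined the leading constant of the optimal error. For the OU process we have proved equivalence only up to a constant factor, and whether the ratio in (3) tends to one in that case remains open.

## Appendix A. Estimates for the Stimulus

The scaling in (G1) follows by substitution in (1) and Brownian scaling. In the variables $(s^{k-H}x^{(k)})_{k<P}$, the transition over time $s$ becomes the unit-time transition with parameter $s\gamma$. Its linear mean map and its covariance depend continuously on $s\gamma\in[0,\gamma]$.

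The covariance is positive definite throughout this range, because a linear system in companion form, driven through its last component, is controllable. Compactness gives uniform bounds. The total variation estimate follows because two Gaussian laws with common covariance $\Sigma$ and means differing by $v$ are within $\|\Sigma^{-1/2}v\|$.

For (G2), the supremum of the continuous Gaussian process $X$ over a unit interval has Gaussian tails. The process $x^{(P-1)}$ is $\eta W$ plus the integral of a linear function of $X$. Its oscillation over time $s\le1$ is therefore at most that of $\eta W$ plus $Cs\sup|X|$, which gives the stated tail bound. Repeated integration gives the Taylor bounds.

Fact (G3) follows by differentiating the Lagrange interpolation formula.

## Appendix B. Concentration Inequalities

We use the following standard bounds [20, 21].

- *Azuma.* Let $n$ adapted variables take values in $[0,1]$. Their sum differs from the sum of their conditional means by more than $y$ with probability at most $2e^{-2y^2/n}$.
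- *McDiarmid.* Suppose a function of independent variables changes by at most $c_z$ when variable $z$ is changed. It differs from its mean by more than $y$ with probability at most $2\exp(-2y^2/\sum_zc_z^2)$.
- *Chernoff.* Let $Z$ be Poisson, or a sum of independent variables in $[0,1]$. Then $\mathbb P(Z\le m/2)\le e^{-m/8}$ if $\mathbb EZ\ge m$, and $\mathbb P(Z\ge2m)\le e^{-m/3}$ if $\mathbb EZ\le m$.
- *Gaussian chaos.* If $Z$ lies in the sum of the Wiener chaoses of orders at most two, then $\mathbb P(|Z|>y\|Z\|_{L^2})\le Ce^{-cy}$, with absolute constants.
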